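# HYPERBOLIC ENTAILMENT CONES AND THE DEPTH–NOISE TRADE-OFF

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hyperbolic entailment cones were recently extended to all points but the origin by giving up exact transitivity. The gain was measured by an integral of the aperture, called the capacity. We determine what this relaxation buys when an embedding must stay correct after every node is moved by a hyperbolic distance of up to $\rho$, with no limit on the dimension. For fixed cones with a bounded violation budget, the longest such chain has length asymptotic to the capacity divided by $2\rho$. Complete binary trees behave differently. Every exactly transitive family is limited to depth $O(\log(1/\rho))$ in every dimension, and the original cones attain this order in the plane. The relaxed maximum-entropy cones with parameter $1<q<\infty$ reach depth $\Theta(\rho^{-q/(q+1)})$ as $\rho\to0$. The same holds for $q=1$ up to a factor $\log^2(1/\rho)$. For $q=\infty$ the depth is $\Theta(1/\rho)$, and no continuous aperture with the same budget is asymptotically better by more than a factor of 5. Thus, in high dimension, relaxing transitivity improves noise tolerance exponentially, even on trees.

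## 1 INTRODUCTION

Entailment cones (Ganea et al., 2018) encode a hierarchy by placing each descendant inside a geodesic cone attached to its ancestor. Exact transitivity forces the cones to be undefined on a ball around the origin. Anonymous (2026) removes this ball by allowing a budget $\delta$ of violations. The resulting $(0,\delta_q)$ cones, $1\le q\le\infty$, are compared with the original $(\varepsilon,0)$ cones through the *capacity* $C(\psi)=\int\sin\psi(t)\,dt$, where $\psi(t)$ is the half-aperture at distance $t$ from the origin.

That analysis does not say which hierarchies a larger capacity lets one embed, and it leaves the choice of $q$ open. It also suggests that little is gained on trees, which nested cones already represent. A remark in its Appendix M, that long chains in thin cones are fragile under small displacements, points to a way of making these questions precise. We ask how deep a hierarchy can be if its embedding must survive a displacement of every node by $\rho$.

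Table 1 gives the answer. For chains, the capacity is exactly the right quantity (Theorem 3.3), so at a fixed scale $K$ the relaxation gains only a constant factor. For trees, the gain is exponential. A binary tree of depth $L$ tolerates only noise $2^{-\Omega(L)}$ under any transitive cones, however large the dimension (Theorem 4.3). The $(0,\delta_q)$ cones tolerate noise of order $L^{-1-1/q}$ in dimension $2L+2$, and this exponent is optimal (Theorem 5.1).

Table 1: Largest depth embeddable with tolerance $\rho\to0$, for fixed cones and unrestricted dimension. Here $t_K=\operatorname{arcsinh}(2K)$, and $h$ is defined in (1).

| Cones | Chain | Complete binary tree |
|---|---|---|
| any transitive cones | $(C(\psi)/2+o(1))/\rho$ | $O(\log(1/\rho))$ |
| $(\varepsilon,0)$ | same formula | $\Theta(\log(1/\rho))$ |
| $(0,\delta_1)$ | same formula | $\Omega(\rho^{-1/2})$ and $O(\rho^{-1/2}\log^2(1/\rho))$ |
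| $(0,\delta_q)$, $1<q<\infty$ | same formula | $\Theta(\rho^{-q/(q+1)})$ |
| $(0,\delta_\infty)$ | same formula | $\ge(t_K/10-o(1))/\rho$ |
| any cones with $h\le K$ | same formula | $\le(t_K/2+o(1))/\rho$ |

We also bound what any further redesign of the aperture can achieve under a bounded budget. At order $1/\rho$, a binary tree can use only the radii at which the cones are exactly half-spaces. This makes the $(0,\delta_\infty)$ cones asymptotically optimal within a factor of 5 (Theorem 6.1).

## 2 BACKGROUND

### 2.1 Related work

Suzuki et al. (2019) identified the original cones with containment of spherical caps, and Yu et al. (2024) described them as shadows of a ball. We use the cap viewpoint, applied to sections of arbitrary cones. Some finite orders have no representation by containment of balls in any dimension (Felsner et al., 1999), including the Boolean lattice on six atoms (Meyer, 2026). Such obstructions do not apply to trees, which the original cones represent in the plane. Likewise, Gokhale et al. (2026) represent ancestry in any tree by inner products in dimension 3. These results concern exact representability, whereas we measure tolerance to noise.

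For embeddings that preserve tree *distances* (Sarkar, 2011), Sala et al. (2018) prove trade-offs between precision, dimension and depth. Cone embeddings need not preserve distances, so those bounds do not apply here. We know of no earlier dimension-free bound on the noise tolerance of cone embeddings of trees.

Three ideas in our proofs have precedents. Accumulating a loss at each fork is the pattern of Bourgain's (1986) lower bound for trees in Hilbert space. Our counting step uses the rank of a tree, as in Ehrenfeucht & Haussler (1989). Our constructions start from sums of orthogonal edge vectors, the Pythagorean tree embeddings discussed by Reif et al. (2019).

In trained vision-language models, saturation of the aperture at $\pi/2$ has been reported as a degeneracy (Huynh et al., 2026; Kim et al., 2026). Our results concern the best possible embeddings, for which saturation turns out to be useful.

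### 2.2 Hyperbolic space and entailment cones

We work in $\mathbb H^d$, $d\ge2$, with curvature $-1$ and origin $O$. A point is written $(t,u)$, where $t$ is its distance from $O$ (its *radius*) and $u$ is a unit vector. The metric is $dt^2+\sinh^2t\,d\theta^2$.

**Cones.** An *aperture* is a continuous function $\psi:I\to[0,\pi/2]$ on an unbounded interval $I\subseteq(0,\infty)$. For $x=(t,u)$ with $t\in I$, the cone $\mathfrak S_x$ is the union of the geodesic rays from $x$ that make an angle of at most $\psi(t)$ with the outward direction. Set

$$h(t)=\tfrac12\sinh t\,\sin\psi(t),\qquad C(\psi)=\int_I\sin\psi(t)\,dt. \tag{1}$$

If the cones are transitive, then $h$ is non-increasing (Ganea et al., 2018, Theorem 3). The $(\varepsilon,0)$ cones have $h\equiv K$ on $[t_K,\infty)$, where $t_K=\operatorname{arcsinh}(2K)$. The $(0,\delta_q)$ cones have $I=(0,\infty)$ and

$$\sin\psi=\frac{P_q(s)}{s},\qquad s=\frac{\sinh t}{2K},\qquad P_q(s)=\int_0^s e^{-(\Gamma(1+1/q)x)^q}dx,\qquad P_\infty(s)=\min(s,1). \tag{2}$$

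All these cones satisfy $h\le K$. More generally, suppose that $h+\delta$ is non-increasing on $(0,\infty)$ for a budget $\delta\ge0$ with $\limsup_{t\to0}\delta\le K$. Then $h\le K$ (Anonymous, 2026, Proposition I.1). This is the only consequence of a bounded budget that we use.

**Polar form.** Along a geodesic that makes angle $\beta$ with the outward direction, $\sinh t\sin\beta$ is constant (Clairaut's relation) and $d\theta/dt=\tan\beta/\sinh t$. For $a\le t$, define

$$k(a,t)=\frac{\tan\beta}{\sinh t}\quad\text{with}\quad\sin\beta=\frac{2h(a)}{\sinh t},\qquad F(a,t)=\int_a^t k(a,\tau)\,d\tau. \tag{3}$$

The angle swept by a ray increases continuously with its initial angle. Hence

$$(t,u')\in\mathfrak S_{(a,u)}\iff t\ge a\ \text{ and }\ \angle(u,u')\le F(a,t). \tag{4}$$

The function $k$ is non-increasing in $t$, and

$$F(a,t)<\frac\pi2,\qquad F(a,t)\le\frac{\sin\psi(a)}{\sinh a},\qquad F(a,t)\le\frac{(t-a)\tan\psi(a)}{\sinh a}. \tag{5}$$

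The third bound, for $\psi(a)<\pi/2$, follows from monotonicity. For the others, put $S=\sinh\tau$ and $H=2h(a)$, so that $k=H/(S\sqrt{S^2-H^2})$. Using $d\tau\le dS$ gives $F\le\psi(a)-\arcsin(H/\sinh t)<\pi/2$. Using $d\tau\le dS/S$, and replacing $H$ by $\sinh a$ under the root, gives $F\le H/\sinh^2a$.

**Klein form.** The Klein coordinate of $(t,u)$ is $X=u\tanh t$. Geodesics are straight in these coordinates. Radial and tangential lengths are multiplied by $\cosh^{-2}t$ and $\cosh^{-1}t$, so Euclidean distances never exceed hyperbolic ones. The cone at $X$ is therefore a Euclidean cone whose half-angle has tangent $\cosh t\tan\psi$. Writing $g(X,Y)=\langle X,Y-X\rangle$, we obtain

$$Y\in\mathfrak S_X\iff G(X,Y):=g(X,Y)-m(|X|)\,|Y-X|\ge0,\qquad m(|X|)=\frac{|X|\cos\psi}{\sqrt{1+4h^2}}. \tag{6}$$

## 3 ROBUST EMBEDDINGS AND THE MEANING OF CAPACITY

**Definition 3.1** ($\rho$-robust embedding). An embedding $v\mapsto x_v=(t_v,u_v)$ of a hierarchy is *$\rho$-robust* if the cones are defined on all the closed balls $B(x_v,\rho)$ and, for all distinct nodes $v,w$ and all $x\in B(x_v,\rho)$, $y\in B(x_w,\rho)$,
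$$y\in\mathfrak S_x\iff v\text{ is an ancestor of }w.$$

Let $B_L$ be the complete binary tree of depth $L$, which has $2^L$ leaves. Let $D_\psi(\rho)$ be the largest $L$ for which $B_L$ has a $\rho$-robust embedding in some dimension. Define $D^{\rm ch}_\psi(\rho)$ in the same way for chains.

**Lemma 3.2** (Spacing). *Let $v$ be an ancestor of $w$ in a $\rho$-robust embedding. Then $t_w-t_v\ge2\rho$ and $\sin\psi(t_v)\ge\rho$. If both radii lie in $[a,b]\subset I$, and $\psi\le\beta\le\pi/2$ on $[a,b]$, then*
$$(t_w-t_v)\sin\beta\ge2\rho\,\frac{\sinh a}{\sinh b}.$$

Each edge of a chain thus uses about $2\rho$ of the integral $C(\psi)$. Placing the chain on one ray attains this rate.

**Theorem 3.3** (Capacity measures chains). *If $h$ is bounded, then $\lim_{\rho\to0}\rho\,D^{\rm ch}_\psi(\rho)=C(\psi)/2$.*

Appendix A proves both statements.

## 4 TRANSITIVE CONES AND THE COST OF BRANCHING

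Cutting transitive cones by a sphere around $O$ gives nested caps. Sibling caps may overlap, and the dimension is arbitrary, so volume gives no useful bound. The next lemma shows that an exponential range of scales is needed nevertheless.

**Lemma 4.1** (Nested caps). *Let $\ell\ge2$ and $\eta>0$. Assign a unit vector $u_v$ and an angle $\alpha_v\in(0,\pi/2)$ to each internal node of $B_\ell$, and a unit vector $p_z$ to each leaf. Suppose that for every internal node $v$:*

1. *$\angle(u_v,u_w)+\alpha_w\le\alpha_v$ for each internal child $w$ of $v$;*
2. *$\angle(u_v,p_z)\le\alpha_v-\eta$ for each leaf $z$ below $v$;*
3. *$\angle(u_v,p_z)\ge\alpha_v$ for every other leaf $z$.*

*Then $(3/2)^{\ell-2}\le2(\alpha_{\rm root}/\eta)^2$, in every dimension.*

The proof (Appendix B) tracks how deep the leaves lie inside a cap and how spread out they are. If two sibling sets of leaves have nearby barycenters, the first quantity grows at their parent. Otherwise the second does. Their product grows by a factor of $3/2$ per level.

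Robustness leaves some slack on each edge. The lemma therefore also applies to non-transitive cones, on intervals of radii short enough for the slack to absorb the violations.

**Proposition 4.2** (Window bound). *Let $J\subset I$ be a compact interval of length at most $W$, where $W\ge\rho$. Suppose that for some $\kappa>0$ and $A\ge1$, and all $a\le a'\le t$ in $J$,*
$$k(a',t)\le\Big(1+\frac\rho W\Big)k(a,t),\qquad\kappa\le k(a,t)\le A\kappa. \tag{7}$$
*If a $\rho$-robust embedding of $B_L$ has all its radii in $J$, then $L\le c_0\big(1+\log(AW/\rho)\big)$, with $c_0$ an absolute constant.*

For transitive cones the first condition in (7) is automatic, and one window suffices.

**Theorem 4.3** (Logarithmic depth). *There is an absolute constant $c$ such that all transitive cones satisfy $D_\psi(\rho)\le c\log(1/\rho)$ for $\rho\le1/2$. Conversely, the $(\varepsilon,0)$ cones embed $B_L$ in $\mathbb H^2$ with tolerance $c_K3^{-L}$, where $c_K>0$ depends only on $K$.*

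These two results are proved in Appendices C and D. The upper bound does not depend on the capacity, the infeasible radius or the dimension.

## 5 MAXIMUM-ENTROPY CONES

For finite $q$, the aperture (2) differs from $\pi/2$ by order $t^{q/2}$ near the origin. This rate determines the exponent of the depth.

**Theorem 5.1** (The exponent $q/(q+1)$). *Fix $K>0$ and $1\le q<\infty$. As $\rho\to0$, the $(0,\delta_q)$ cones satisfy*
$$D_\psi(\rho)=\Theta\big(\rho^{-q/(q+1)}\big)\qquad\text{if }q>1.$$
*For $q=1$, $D_\psi(\rho)$ is $\Omega(\rho^{-1/2})$ and $O(\rho^{-1/2}\log^2(1/\rho))$. Moreover, every finite rooted tree of depth $L\ge1$ has an embedding with tolerance $\Omega(L^{-1-1/q})$, whatever its branching. For $B_L$, dimension $2L+2$ suffices. All implied constants depend only on $q$ and $K$.*

See Appendix E for the proof. The critical radius is $t_*\asymp\rho^{1/(q+1)}$. At this scale the cones are close enough to half-spaces that each level costs only $O(\rho)$ in radius, which gives order $t_*/\rho$ levels. Farther out, the windows of Proposition 4.2 become long, and each holds only logarithmically many levels.

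## 6 THE LIMIT OF APERTURE DESIGN

**Theorem 6.1** (Linear depth needs half-spaces). *Every aperture with $h\le K$ satisfies*
$$\limsup_{\rho\to0}\rho\,D_\psi(\rho)\ \le\ \tfrac12\,\big|\{t\in I:\psi(t)=\pi/2\}\big|\ \le\ \frac{t_K}{2},$$
*where $|\cdot|$ is Lebesgue measure. The $(0,\delta_\infty)$ cones satisfy $\liminf_{\rho\to0}\rho\,D_\psi(\rho)\ge t_K/10$, using dimension $L+1$ for $B_L$.*

Appendix F contains the proof. Compare this with Theorem 3.3. Chains use all of $\int\sin\psi\,dt$, whereas binary trees use, to first order, only the part where $\sin\psi=1$.

**Discussion.** The exponential separation needs the dimension to grow. If $h\le K$, Lemma 3.2 puts the internal nodes within radius $\operatorname{arcsinh}(2K/\rho)$. Their $\rho$-balls are disjoint, so comparing volumes gives depth $O_K(d\log(1/\rho))$ in $\mathbb H^d$. Our ranking of $q=\infty$ above $q=2$ therefore does not conflict with the experiments of Anonymous (2026), which favor $q=2$ at $d=5$ and $d=10$. Our theorems also concern the existence of embeddings under metric noise. They make no claim about training or about the angular margin in the loss.

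## 7 CONCLUSION

Under a bounded budget, the capacity determines the asymptotic length of the longest noise-tolerant chain. On complete binary trees in unrestricted dimension, exact transitivity limits the depth to order $\log(1/\rho)$. The maximum-entropy relaxation raises it to a power of $1/\rho$, with exponent $q/(q+1)$. Beyond $q=\infty$, changing the aperture at the same budget can gain at most a factor of 5 asymptotically. The logarithmic factors at $q=1$ and the exact constant at $q=\infty$ remain open.

## A PROOFS OF LEMMA 3.2 AND THEOREM 3.3

*Proof of Lemma 3.2.* Move $x_v$ outward and $x_w$ inward by $\rho$. Then (4) gives $t_w-t_v\ge2\rho$.

For the other claims we rotate the points apart, in a plane through $O$ that contains both. By robustness and (5), their angle stays below $\pi/2$ throughout the motion. The final angle is therefore at least the total rotation.

Rotating $x_v$ alone by $\rho/\sinh t_v$ moves it by at most $\rho$. The second bound in (5) then gives $\sin\psi(t_v)\ge\rho$.

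For the last claim we may now assume $0<\beta<\pi/2$. At constant coordinate speeds, move each radius toward the other by $\rho\sin\beta$, and rotate each point away from the other by $\rho\cos\beta/\sinh b$. The radii stay in $[a,b]$, so each path has length at most $\rho$. By (5),
$$\frac{2\rho\cos\beta}{\sinh b}\le\frac{(t_w-t_v-2\rho\sin\beta)\tan\beta}{\sinh a}.$$
Hence $(t_w-t_v)\sin\beta\ge2\rho\big(\sin^2\beta+\cos^2\beta\,\sinh a/\sinh b\big)\ge2\rho\sinh a/\sinh b$. □

Let $n(J)$ be the number of nodes of a $\rho$-robust chain with radius in an interval $J$. The lemma gives
$$n(J)\le1+\frac{|J|}{2\rho},\qquad n([a,b])\le1+\frac{\sinh b}{\sinh a}\cdot\frac{(b-a)\max_{[a,b]}\sin\psi}{2\rho}. \tag{8}$$
If $h\le K$, then $\sin\psi\le2K/\sinh t$. So every node that has a descendant has radius at most $T_\rho:=\operatorname{arcsinh}(2K/\rho)$. Summing (8) over unit intervals, we find for $T\in I$ with $T\ge1$ and for $\rho\le1/2$ that
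$$n([T,\infty))=O_K\big(e^{-T}/\rho+\log(1/\rho)\big). \tag{9}$$

*Proof of Theorem 3.3.* **Upper bound.** Fix $[a,T]\subset I$ with $T\ge1$, and a partition of it. Apply the first bound of (8) below $a$, the second on each piece, and (9) above $T$. Multiply by $\rho$ and let $\rho\to0$. Then let the mesh tend to $0$, $a\to\inf I$ and $T\to\infty$. This gives $\limsup\rho D^{\rm ch}_\psi\le C(\psi)/2$.

**Lower bound.** Choose finitely many disjoint compact intervals $J_i$ in the interior of $I$, and angles $0<\beta_i<\min_{J_i}\psi$. We can do this so that $\sum_i|J_i|\sin\beta_i$ is arbitrarily close to $C(\psi)$. On one ray, fill each $J_i$ with points at spacing $\Delta_i=2\rho/\sin\beta_i$. Take $\rho$ so small that the gaps between the intervals exceed every $\Delta_i$. All spacings exceed $2\rho$, so no displacement creates a reversed relation.

Consider nodes at radii $t\in J_i$ and $t'\ge t+\Delta_i$. Displace them by at most $\rho$, changing their radii by $\xi_1,\xi_2$ and their directions by angles $\varphi_1,\varphi_2$. With $S=\sinh(t-\rho)$, the form of the metric gives $\xi_j^2+S^2\varphi_j^2\le\rho^2$. By Cauchy–Schwarz,
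$$S(\varphi_1+\varphi_2)\cos\beta_i+(\xi_1-\xi_2)\sin\beta_i\le2\rho=\Delta_i\sin\beta_i.$$
For small $\rho$, uniform continuity of $\psi$ gives $k(a,\tau)\ge\tan\beta_i/S$ whenever $t-\rho\le a\le\tau\le t+\Delta_i+\rho$. Therefore
$$F(t+\xi_1,t'+\xi_2)\ge(\Delta_i+\xi_2-\xi_1)\frac{\tan\beta_i}{S}\ge\varphi_1+\varphi_2.$$
The chain is thus robust, and it has at least $\sum_i|J_i|\sin\beta_i/(2\rho)$ nodes. □

## B PROOF OF LEMMA 4.1

For an internal node $v$, let $\mu_v$ be the mean of the vectors $p_z$ over the leaves below $v$. Define
$$f_v(p)=\frac{\langle u_v,p\rangle-\cos\alpha_v}{\sin\alpha_v},\qquad\Psi_v=f_v(\mu_v),\qquad N_v=\sqrt{1-|\mu_v|^2},\qquad V_v=\Psi_vN_v.$$

**End values.** Condition 2 implies $\alpha_v\ge\eta$ and
$$\Psi_v\ge\frac{2\sin(\alpha_v-\eta/2)\sin(\eta/2)}{\sin\alpha_v}\ge\sin(\eta/2).$$
Suppose that $v$ has height at least 2. Apply conditions 2 and 3 to one of its children. They show that leaves below different children are at angle at least $\eta$. For independent uniform leaves $z,z'$ below $v$, it follows that $N_v^2=\frac12\mathbb E|p_z-p_{z'}|^2\ge\sin^2(\eta/2)$.

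In the other direction, $\cos\alpha_v\le\langle u_v,\mu_v\rangle\le1$. This gives $N_v\le\sin\alpha_v$ and $\Psi_v\le(1-\cos\alpha_v)/\sin\alpha_v$. So at height at least 2,
$$\sin^2(\eta/2)\le V_v\le2\sin^2(\alpha_v/2). \tag{10}$$

**Monotonicity.** If $w$ is an internal child of $v$, condition 1 gives $\langle u_v,u_w\rangle\ge\cos(\alpha_v-\alpha_w)$. Expanding the square yields
$$\Big|\frac{u_v}{\sin\alpha_v}-\frac{u_w}{\sin\alpha_w}\Big|\le\cot\alpha_w-\cot\alpha_v.$$
Hence $f_v-f_w\ge0$ on the unit ball.

**One fork.** Let $v$ have height at least 3 and children $w,w'$. Write $\mu,N,\Psi$ and $\mu',N',\Psi'$ for their data. The vectors $U=(1,\mu)/N$ and $U'=(1,\mu')/N'$ are future unit vectors for the Lorentz form $x_0^2-|x|^2$. Define $\tau\ge0$ by
$$\cosh\tau=\frac{1-\langle\mu,\mu'\rangle}{NN'}.$$
The vector $U'-e^{-\tau}U$ is null, and its Lorentz product with $U$ is $\sinh\tau\ge0$. It is therefore a nonnegative multiple of some $(1,p)$ with $|p|=1$. So every affine function $f$ that is nonnegative on the unit ball satisfies the Harnack inequality
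$$f(\mu')/N'\ge e^{-\tau}f(\mu)/N.$$

Put $y=f_v(\mu)\ge\Psi>0$ and $y'=f_v(\mu')\ge\Psi'>0$. Apply the Harnack inequality to $f=f_v-f_{w'}$. Condition 3 gives $f_{w'}(\mu)\le0$, so $f(\mu)\ge y$. This and the symmetric argument give
$$y'\ge\Psi'+e^{-\tau}\frac{N'}{N}\,y,\qquad y\ge\Psi+e^{-\tau}\frac{N}{N'}\,y'.$$
Multiplying and using Cauchy–Schwarz, we get $\sqrt{yy'}\ge\sqrt{\Psi\Psi'}+e^{-\tau}\sqrt{yy'}$. In particular $\tau>0$. Since $\mu_v=(\mu+\mu')/2$,
$$\Psi_v=\frac{y+y'}2\ge\frac{\sqrt{\Psi\Psi'}}{1-e^{-\tau}},\qquad N_v^2=\frac{N^2+N'^2+2NN'\cosh\tau}{4}\ge NN'\cosh^2\frac\tau2.$$
With $r=e^{-\tau/2}\in(0,1)$, these combine to
$$V_v\ge\frac{1+r^2}{2r(1-r^2)}\sqrt{V_wV_{w'}}\ge\frac32\sqrt{V_wV_{w'}}.$$
The last step is the inequality $3r^3+r^2-3r+1\ge0$. It follows from the tangent bounds $r^3\ge\frac34r-\frac14$ and $r^2\ge r-\frac14$.

By induction, $V_{\rm root}\ge(3/2)^{\ell-2}\sin^2(\eta/2)$. The lemma follows from (10) and $\sin(\alpha_{\rm root}/2)/\sin(\eta/2)\le\alpha_{\rm root}/\eta$. □

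## C PROOF OF PROPOSITION 4.2

**Leaves at a common radius.** Cover $J$ by at most $2W/\rho$ intervals of length $\rho$. One of them contains the radii of a set $Z$ of at least $2^L\rho/(2W)$ leaves. Let $t^*$ be the largest of these radii.

Define the *rank* of a nonempty set of leaves as the largest $\ell$ such that some subset of nodes, ordered by ancestry, is a copy of $B_\ell$ with its leaves in the set. We claim that a set of rank $\ell$ in $B_L$ has at most $(3/2)^L2^\ell$ elements. This is clear for $L=0$. For $L>0$, the parts of the set below the two children of the root have rank at most $\ell$. They cannot both have rank $\ell$, since the root would join them into a copy of $B_{\ell+1}$. By induction the total is at most $(3/2)^{L-1}(2^\ell+2^{\ell-1})$, as claimed.

The rank $\ell$ of $Z$ therefore satisfies
$$(4/3)^L\le2^{\ell+1}W/\rho. \tag{11}$$

**Nested caps.** If $\ell\le1$, then (11) proves the proposition. Otherwise take the corresponding copy of $B_\ell$, and put
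$$p_z=u_z,\qquad\alpha_v=F(t_v,t^*),\qquad\eta=\kappa\rho.$$
Its internal nodes satisfy $t_v\le t^*-2\rho$. So $0<\alpha_v<\pi/2$ and $\alpha_v\le A\kappa W$.

Both $(t^*,u_z)$ and $(t^*-\rho,u_z)$ lie within $\rho$ of $x_z$. By (4), the first point gives condition 3 of Lemma 4.1. The second gives condition 2, because $F(t_v,t^*-\rho)\le\alpha_v-\kappa\rho$.

For condition 1, move $x_w$ inward by $\rho$ to get $\angle(u_v,u_w)\le F(t_v,t_w-\rho)$. Monotonicity of $k$ in its second argument, followed by (7), gives
$$\alpha_v-\angle(u_v,u_w)\ge\int_{t_w-\rho}^{t^*}k(t_v,\tau)\,d\tau\ge\Big(1+\frac\rho W\Big)\int_{t_w}^{t^*}k(t_v,\tau)\,d\tau\ge\alpha_w.$$
Lemma 4.1 now gives $(3/2)^{\ell-2}\le2(AW/\rho)^2$. Together with (11), this proves the proposition. □

Bounds for separate intervals can be added.

**Lemma C.1.** *Let finitely many intervals $J_i$ cover the radii of the internal nodes of a robustly embedded $B_L$, and let $n_i$ be positive integers. Suppose that no copy of $B_{n_i}$ in this tree has all its radii in $J_i$. Then $L\le\sum_in_i$.*

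*Proof.* Suppose that $L>\sum_i n_i$, and start at the root. From a node with radius in $J_i$, pass to a descendant at most $n_i$ generations lower whose radius is outside $J_i$. Radii increase along the walk, so no interval is used twice. The walk therefore stays among the internal nodes and can always be continued. This is impossible in a finite tree. □

We call $n_i$ the *cost* of $J_i$. Proposition 4.2 bounds it, and so do the chain bounds (8) and (9).

## D PROOF OF THEOREM 4.3

**Upper bound.** Let $L\ge3$. Let $t_0$ be the radius of the root and $T$ the largest radius of an internal node. The interval $J=[t_0+2\rho,T]$ contains the radii of a copy of $B_{L-2}$. Since $h$ is non-increasing, the first condition of (7) holds.

For $a\le t$ in $J$, Lemma 3.2 shows that the angle $\beta$ in (3) satisfies
$$\rho\le\sin\psi(T)\le\sin\beta\le\frac{\sinh t_0}{\sinh t}\le e^{-(t-t_0)}\le e^{-2\rho}.$$
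Taking $t=T$ gives $|J|\le\log(1/\rho)$ and $\sinh T\le\rho^{-1}\sinh t_0$. We also have $\rho\le\tan\beta\le(e^{4\rho}-1)^{-1/2}\le\rho^{-1/2}$. Thus
$$\frac{\rho^2}{\sinh t_0}\le k(a,t)\le\frac{\rho^{-1/2}}{\sinh t_0}.$$
Apply Proposition 4.2 with $W=\log(1/\rho)$ and $A=\rho^{-5/2}$.

**Lower bound.** We use the standard representation of a tree by nested intervals. For $h\equiv K$, the function $k$ does not depend on $a$. So $F(a,t)=\Phi(t)-\Phi(a)$ for a strictly increasing function $\Phi$, which is smooth on $(t_K,\infty)$. Normalize $\Phi(t_K+1)=0$, and put $b=\Phi(t_K+2)<\pi/2$. Place the node with signs $(\epsilon_1,\dots,\epsilon_j)\in\{\pm1\}^j$ at
$$\Phi=b(1-3^{-j}),\qquad\theta=\tfrac32b\sum_{i\le j}\epsilon_i3^{-i}.$$
Containment means $\Delta\Phi-|\Delta\theta|\ge0$, where differences are taken from the first node to the second. There are three cases.

- For an ancestor and a descendant, this quantity is at least $b3^{-L}/2$.
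- If the second node is on a shallower level, it is at most $-2b3^{-L}$.
- Otherwise the sign strings first differ at some index $i$. Then $|\Delta\theta|\ge\frac32b3^{-i}$ and $\Delta\Phi\le b3^{-i}$, so it is at most $-b3^{-L}/2$.

The quantity is Lipschitz near the annulus $t_K+1\le t\le t_K+2$. This gives tolerance $c_K3^{-L}$. □

## E PROOF OF THEOREM 5.1

By (2), $h$ increases and $\psi$ decreases, so $0\le h'/h\le\coth t$. Expanding the exponential in (2) gives
$$\cos^2\psi=s^q\chi(s^q),\qquad\chi\text{ analytic near }0,\quad\chi(0)>0. \tag{12}$$

**Upper bound.** Put $\omega(t)=\coth t/\cos^2\psi(t)$. By (12) and monotonicity, $\omega(t)\le M\min(1,t)^{-(q+1)}$ for some $M=M(q,K)$. Differentiating (3) and using $\beta\le\psi(a)$, we obtain
$$0\le\partial_a\log k=\frac{h'(a)}{h(a)\cos^2\beta}\le\omega(a),\qquad|\partial_t\log k|=\coth t\,\Big(1+\frac1{\cos^2\beta}\Big)\le2\omega(a).$$
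Suppose that $W\ge\rho$, $|J|\le W$, and $\omega\le\rho/(2W^2)$ on $J$. Since $e^{\rho/(2W)}\le1+\rho/W$, condition (7) holds with $A=e^{3/2}$. The cost of $J$ is then $O(1+\log(W/\rho))$.

Let $t_*=(2M\rho)^{1/(q+1)}$, and take $\rho$ so small that $t_*\le1$. We cover $(0,T_\rho]$ in three parts.

- The interval $(0,t_*]$ costs $O(t_*/\rho)$, by (8).
- For each $j\ge0$ with $2^jt_*\le1$, cover $[2^jt_*,2^{j+1}t_*]$ using $W=\rho\,2^{j(q+1)/2}$. This takes at most $1+(t_*/\rho)2^{-j(q-1)/2}$ windows, each of cost $O(j+1)$.
- Cover $[1,T_\rho]$ using $W=\sqrt{\rho/(2M)}$. The total cost is $O(\rho^{-1/2}\log^2(1/\rho))$.

Lemma C.1 gives
$$L=O\Big(\rho^{-q/(q+1)}\sum_{0\le j\le\log_2(1/t_*)}(j+1)2^{-j(q-1)/2}+\rho^{-1/2}\log^2(1/\rho)\Big).$$
For $q>1$ the sum is bounded and the first term dominates. For $q=1$ the sum is $O(\log^2(1/\rho))$.

**Lower bound.** We first construct vectors that encode a tree by the sign of $g$.

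**Lemma E.1.** *Let $\sigma_0\ge\dots\ge\sigma_L>0$ and $Q_j=\sum_{i<j}\sigma_i^2$. Every finite rooted tree of depth $L$ has vectors $b_v$ with the following properties. If $v$ is on level $j$, then $|b_v|^2=Q_j+\sigma_j^2/4$. For $w\ne v$, we have $g(b_v,b_w)=\sigma_j^2/4$ if $v$ is an ancestor of $w$, and $g(b_v,b_w)\le-\sigma_j^2/4$ otherwise. For $B_L$, the vectors can be chosen in $\mathbb R^{L+1}$.*

*Proof.* Choose unit vectors $e_v$ that are orthogonal across levels and have nonpositive inner products between siblings. For $B_L$, use $\pm$ the $j$th basis vector on level $j$. If $v_0,\dots,v_j=v$ is the path from the root, put
$$b_v=\sum_{i<j}\sigma_ie_{v_i}+\tfrac12\sigma_je_v.$$
For a descendant $w$, we have $\langle b_v,b_w\rangle=Q_j+\sigma_j^2/2$. It remains to show that $\langle b_v,b_w\rangle\le Q_j$ for every other $w\ne v$. This is immediate if $w$ is on a shallower level. Otherwise the two paths first differ at some level $i\le j$, whose contribution is nonpositive. For $i=j$ this gives the bound. For $i<j$, the inner product is at most $Q_j-\sigma_i^2+\sigma_j^2/2\le Q_j$. □

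The cones are slightly narrower than half-spaces. We correct for this by adding one vector per level. For a small constant $c=c(q,K)>0$ and $0\le j\le L$, put
$$R=cL^{-1/q},\qquad\sigma^2=\frac{R^2}{4(L+1)},\qquad\zeta_j=\frac{R^2}2+\Big(2j+\frac14\Big)\sigma^2\le R^2,\qquad m_j=m\big(\sqrt{\zeta_j}\big).$$
By (6) and (12), $m(r)$ equals $r^{1+q/2}$ times a smooth function of $(r^q,r^2)$ that is positive at $0$. So for small $r$, $m$ is increasing, $m(r)=O(r^{1+q/2})$, and $m'(r)=O(r^{q/2})$. We can therefore choose $c$ so that, for all $L\ge1$,
$$m_j\le\sigma/12,\qquad0\le R\,(m_j-m_{j-1})\le\sigma^2/2. \tag{13}$$

Let $E(m,x)=m\sqrt{m^2+x}-m^2$ for $m>0$ and $x\ge0$. Then
$$0\le E\le m\sqrt x,\qquad0\le\partial_mE\le\sqrt x,\qquad\partial_xE=\tfrac12(1+x/m^2)^{-1/2}. \tag{14}$$
For $j\le l$, put $E_{jl}=E(m_j,\zeta_l-\zeta_j)$. We claim that there are vectors $y_0,\dots,y_L\in\mathbb R^{L+1}$ with
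$$\langle y_j,y_l\rangle=R^2/2+j\sigma^2+E_{jl}\qquad(j\le l). \tag{15}$$

It suffices to show that the matrix $\Gamma$ which (15) prescribes for the increments $y_0,\,y_1-y_0,\dots,y_L-y_{L-1}$ is positive semidefinite. For $0\le j<l$ put $\Delta_{jl}=E_{jl}-E_{j,l-1}$, and put $\Delta_{-1,l}=0$. The entries are
$$\Gamma_{00}=R^2/2,\qquad\Gamma_{jj}=\sigma^2-2E_{j-1,j}\ \ (j\ge1),\qquad\Gamma_{jl}=\Delta_{jl}-\Delta_{j-1,l}\ \ (j<l).$$
By (14),
$$\Delta_{jl}=\frac12\int_{\zeta_{l-1}}^{\zeta_l}\Big(1+\frac{\zeta-\zeta_j}{m_j^2}\Big)^{-1/2}d\zeta.$$
This is non-decreasing in $j$, so the off-diagonal entries are nonnegative. Their row sums telescope. In row $0$ the sum is $E_{0L}\le m_0R\le\Gamma_{00}$. In row $j\ge1$ it is $2E_{j-1,j}+E_{jL}-E_{j-1,L}$. By (13) and (14),
$$4E_{j-1,j}+E_{jL}-E_{j-1,L}\le\frac{4\sqrt2}{12}\sigma^2+R\,(m_j-m_{j-1})<\sigma^2.$$
Thus $\Gamma$ is diagonally dominant, which proves the claim.

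Take $b_v$ from Lemma E.1 with all $\sigma_i=\sigma$. For $v$ on level $j$, use the Klein coordinate $X_v=(y_j,b_v)$, so that $|X_v|^2=\zeta_j$. Let $w\ne v$ be on level $l$, and write $\gamma=g(X_v,X_w)$. Then $|X_w-X_v|^2=\zeta_l-\zeta_j-2\gamma$, and hence
$$G(X_v,X_w)=\gamma-m_j\sqrt{\zeta_l-\zeta_j-2\gamma}. \tag{16}$$

If $l<j$, then $G\le\gamma\le(\zeta_l-\zeta_j)/2\le-\sigma^2$. If $l\ge j$, the right side of (16) vanishes at $\gamma=E_{jl}$ and increases in $\gamma$ with slope at least 1. By (15), $\gamma=E_{jl}+g(b_v,b_w)$. In all cases, therefore, $G\ge\sigma^2/4$ when $v$ is an ancestor of $w$, and $G\le-\sigma^2/4$ otherwise.

On the region $R/2\le|X|,|Y|\le2R$, the function $G$ is $O(R)$-Lipschitz. Hyperbolic distances dominate Euclidean ones. So the signs survive all displacements up to a constant multiple of $\sigma^2/R\asymp L^{-1-1/q}$. For $B_L$ the dimension is $2L+2$. □

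## F PROOF OF THEOREM 6.1

**Upper bound.** Let $Z=\{t\in I:\psi(t)=\pi/2\}$. Since $h\le K$, we have $Z\subseteq(0,t_K]$.

Fix $[a,T]\subset I$ with $T\ge1$, and fix $\eta>0$. The set $Z\cap[a,T]$ is compact. So a sufficiently fine partition of $[a,T]$ into closed intervals has two properties:

- The pieces that meet $Z$ have total length at most $|Z|+\eta$.
- On each piece that contains a zero of $\psi$, we have $\sin\psi\le\eta$, and $\sinh t$ varies by a factor of at most 2.

By (8), pieces of these two kinds have total cost at most $(|Z|+\eta)/(2\rho)+\eta T/\rho+O(1)$.

On each remaining piece, $0<\psi<\pi/2$. There $\log k$ is finite and uniformly continuous. Fix $\Lambda\ge1$. For small $\rho$, every subinterval of length at most $W=\Lambda\rho$ satisfies (7) with $A=2$. By Proposition 4.2, these pieces cost at most $c_1T(1+\log\Lambda)/(\Lambda\rho)+O(1)$, with $c_1$ absolute. Both $O(1)$ terms are bounded independently of $\rho$.

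Add the bound (8) below $a$ and the bound (9) above $T$. Lemma C.1 gives
$$\limsup_{\rho\to0}\rho D_\psi(\rho)\le\frac{|Z|+\eta}2+\eta T+c_1T\,\frac{1+\log\Lambda}{\Lambda}+\frac{a-\inf I}2+O_K(e^{-T}).$$
Let $\Lambda\to\infty$ and $\eta\to0$, and then let $a\to\inf I$ and $T\to\infty$.

**Lower bound.** Put $R=\tanh t_K$. For $0<|X|\le R$, the $(0,\delta_\infty)$ cone at $X$ is $\{Y:g(X,Y)\ge0\}$. For small $\rho$, set
$$\lambda=10R\rho,\qquad\sigma_j^2=\lambda(1-\lambda)^j,\qquad L+1=\Big\lfloor\frac{2\log\cosh(t_K-\rho)}{-\log(1-\lambda)}\Big\rfloor.$$
Use the vectors $b_v$ of Lemma E.1 as Klein coordinates. Here $1-Q_j=(1-\lambda)^j$, so $|b_v|^2\le Q_{L+1}\le\tanh^2(t_K-\rho)$. Also $|b_v|\ge\sqrt\lambda/2>\rho$. Every displaced point therefore has radius in $(0,t_K]$. For $v$ on level $j$ and $w\ne v$, the value $g(b_v,b_w)$ has the correct sign, and
$$|g(b_v,b_w)|\ge\frac\lambda4(1-Q_j)\ge\frac52R\rho\,(1-|b_v|^2). \tag{17}$$

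We now bound the gradient of $g$ at its zeros. The squared hyperbolic norm of a covector $\xi$ at $X$ is $(1-|X|^2)(|\xi|^2-\langle\xi,X\rangle^2)$. Suppose that $g(X,Y)=0$ with $|X|,|Y|\le R$, and put $\zeta=|X|^2=\langle X,Y\rangle\le|Y|^2$. The differentials of $g$ in $Y$ and in $X$ are $X$ and $Y-2X$. Their squared norms are
$$(1-|Y|^2)(\zeta-\zeta^2)\le R^2(1-\zeta)^2,\qquad(1-\zeta)(|Y|^2-\zeta^2)\le2R^2(1-\zeta)^2.$$

If $g$ vanished somewhere on $B(b_v,\rho)\times B(b_w,\rho)$, Taylor's theorem at that zero would give
$$|g(b_v,b_w)|\le(1+\sqrt2)R\rho\,(1-|b_v|^2)+O_K(\rho^2).$$
The error term is uniform in the dimension, because two geodesic segments and $O$ lie in a subspace of dimension at most 4. Since $1+\sqrt2<5/2$ and $1-|b_v|^2\ge1-R^2$, this contradicts (17) for small $\rho$. The product of balls is connected, so the sign of $g$ is constant on it. The embedding is therefore $\rho$-robust.

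Finally, as $\rho\to0$,
$$\rho L\to\frac{2\log\cosh t_K}{10\tanh t_K}\ge\frac{t_K}{10}.$$
The inequality holds because $2\log\cosh t-t\tanh t$ vanishes at $0$ and has derivative $\tanh t-t/\cosh^2t\ge0$. □
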